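\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The extremal types of generalized Oppenheim random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(R_n)$ be generalized Oppenheim random variables built from one distribution function $F$ and from functions $\varphi_n\ge1$. We determine all nondegenerate limit laws of $\max_{i\le n}1/R_i$ under linear normalization, with no regularity assumption on $F$. When $F$ has right endpoint $1$ there are exactly two families, and neither contains an extreme value distribution. Up to type, the limit has an atom at $0$, and the remaining mass is either negative Weibull or arbitrarily distributed on $[-1,-1/2]$. We characterize the domain of attraction of the first family. When $F$ is nondegenerate with right endpoint below $1$, every law is a limit for some choice of the other parameters. These results correct an Extremal Types Theorem of Giuliano and Hadjikyriakou and disprove their conjecture that the limits are always degenerate; the Engel series is a counterexample to both. We also give a necessary and sufficient condition for the rescaled $\max_{i\le n}R_i$ to have a Fr\'echet limit.
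\end{abstract}

\section{Introduction}

Let $\zeta_1,\zeta_2,\dots$ be independent and identically distributed, and suppose that $a_n(\max_{i\le n}\zeta_i-b_n)$, with $a_n>0$, has a nondegenerate limit law. By the \textit{Extremal Types Theorem} of Fisher and Tippett \cite{FT} and Gnedenko \cite{Gn}, this law belongs to one of three types:
\begin{enumerate}
\item[(I)] Gumbel: $G(x)=\exp(-e^{-x})$, $x\in\mathbb R$;
\item[(II)] Fr\'echet: $G(x)=\exp(-x^{-\alpha})$, $x>0$, with $\alpha>0$;
\item[(III)] negative Weibull: $G(x)=\exp(-(-x)^{\alpha})$, $x\le0$, with $\alpha>0$.
\end{enumerate}
The same list applies to stationary sequences under a weak mixing condition \cite[Chapter 3]{LLR}. This paper finds the corresponding list for a nonstationary class of sequences that comes from expansions of real numbers.

\medskip\noindent
Let $F$ be a distribution function with $F(0)=0$ and $F(1)=1$. For $n\ge1$ let $\varphi_n:\mathbb N^*\to[1,\infty)$ and $q_n:(\mathbb N^*)^n\to[0,\infty)$. Given positive integer valued random variables $(B_n)_{n\ge1}$, called digits, put
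$$Q_n=q_n(B_1,\dots,B_n),\qquad \psi_n(h)=\frac{h+\varphi_n(B_n)Q_n}{\varphi_n(B_n)(1+Q_n)}.$$
Suppose that $B_{n+1}\ge\varphi_n(B_n)$ and that, for integers $h\ge\varphi_n(B_n)$,
\begin{equation}\label{model}
P(B_{n+1}=h\mid B_1,\dots,B_n)=F\Big(\frac1{\psi_n(h)}\Big)-F\Big(\frac1{\psi_n(h+1)}\Big).
\end{equation}
The \textit{generalized Oppenheim random variables} are $R_n=\psi_n(B_{n+1})\ge1$. We call such a choice of $(\varphi_n)$, $(q_n)$ and the law of $B_1$ a \textit{scheme} with distribution $F$, and we write
$$M_n=\max_{i\le n}R_i,\qquad Z_n=\min_{i\le n}R_i,\qquad V_n=\max_{i\le n}\frac1{R_i}=\frac1{Z_n},\qquad \omega_F=\sup\{t:F(t)<1\}.$$

\noindent
The L\"uroth, Engel and Sylvester series correspond to the uniform $F$; for their metric theory see \cite{ERS,Ga}. Laws of large numbers for sums and trimmed sums of $(R_n)$ are proved in \cite{Gi,GH21,GH25}. The closest earlier work is that of Giuliano and Hadjikyriakou \cite{GH}, who study the extremes when $F$ is Lipschitz. They obtain a Fr\'echet limit of index $1$ for $M_n$ when $F(t)/t$ has a positive finite limit at $0$, and they prove forms of asymptotic independence of $M_n$ and $Z_n$. Their Theorem 12 states that a nondegenerate limit of $a_n(V_n-b_n)$, with $a_n\to\infty$, is of type (I), (II) or (III). They have no example of such a limit, and they conjecture that none exists.

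\medskip\noindent
We show that nondegenerate limits do exist and that the list of types is a different one. For the Engel series, for instance, $n(V_n-1)$ converges to a law with an atom of mass $1/2$ (Remark \ref{engel}). Our main result, Theorem \ref{main}, needs neither the Lipschitz condition nor $a_n\to\infty$. It says that, as $F$ with $\omega_F=1$ and the scheme vary, the nondegenerate limit laws of $a_n(V_n-b_n)$ are, up to type, \textit{exactly} the following:
\begin{enumerate}
\item[(IV)] for $0<p<1$ and $\alpha>0$,
$$G_{p,\alpha}(x)=\begin{cases}p\exp(-(-x)^\alpha),&x<0,\\ 1,&x\ge0;\end{cases}$$
\item[(V)] $(1-p)\delta_0+p\pi$, where $0<p<1$ and $\pi$ is any probability measure on $[-1,-\frac12]$.
\end{enumerate}
In both cases $p=P(R_n>1\text{ for all }n)$. The theorem also gives the domain of attraction of (IV). For each nondegenerate $F$ with $\omega_F<1$, on the other hand, every law is the limit for some scheme (Theorem \ref{all}).

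\medskip\noindent
Sections 2 and 3 contain a representation of $(R_n)$ by independent variables and the inequalities that follow from it. In Section 4 we treat distributions whose tail at $1$ is regularly or rapidly varying. In the rapidly varying case, with the natural normalization, the interval in (V) shrinks to exactly $[-1,-\kappa/(\kappa+1)]$, where $\kappa\in\{1,2,\dots,\infty\}$ is determined by $F$ through a series test. The same section deals with $M_n$ and its joint limit with $Z_n$. Section 5 proves the classification, and Section 6 compares it with \cite{GH}.

\medskip\noindent
Throughout, $\Rightarrow$ denotes convergence in law, $I_E$ is the indicator of $E$, and
$$H(y)=1-F\Big(\frac1{1+y}\Big),\qquad y>0.$$
Thus $\omega_F=1$ if and only if $H(y)>0$ for all $y>0$. We call such an $H$ \textit{regularly varying with index $\alpha$} if $H(\lambda y)/H(y)\to\lambda^\alpha$ as $y\downarrow0$ for every $\lambda>1$, and \textit{rapidly varying} if this ratio tends to $\infty$ for every $\lambda>1$.

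\section{Preliminaries}

Besides the Extremal Types Theorem, we use the following classical facts \cite[Theorem 1.6.2 and Corollary 1.6.3]{LLR}. The maxima of the i.i.d.\ sequence $(\zeta_i)$ are attracted to type (III) with index $\alpha$ if and only if $\zeta_1$ has a finite right endpoint $x^*$ and $P(\zeta_1>x^*-y)$ is regularly varying with index $\alpha$ as $y\downarrow0$. They are attracted to type (II) with index $\alpha$ if and only if $P(\zeta_1>x)$ is regularly varying at $\infty$ with index $-\alpha$, and then one can take $b_n=0$.

\medskip\noindent
Let $(U_n)_{n\ge1}$ be i.i.d.\ with distribution $F$ and independent of $B_1$, and let $\mathcal F_n=\sigma(B_1,U_1,\dots,U_n)$. Put
$$Y_n=\frac1{U_n}-1,\qquad W_n=R_n-1,\qquad \eps_n=\frac1{\varphi_n(B_n)(1+Q_n)}\in(0,1].$$
Then $P(Y_n<y)=H(y)$. We call $\eps_n$ the \textit{mesh} at step $n$. The first lemma shows that $W_n$ is $Y_n$ rounded down to a grid with this mesh. Generating digits from independent variables in this way is a device of Williams \cite{Wi} for the Engel series; see \cite{Wa} for a recent use.

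\begin{lemma}\label{rep}
Without changing the law of the digits, we may assume that
\begin{equation}\label{rec}
B_{n+1}=\lfloor\varphi_n(B_n)+Y_n/\eps_n\rfloor.
\end{equation}
Then $\eps_n$ is $\mathcal F_{n-1}$-measurable and $Y_n-\eps_n<W_n\le Y_n$. If $\omega_F=1$, or if $\varphi_n\equiv1$, then almost surely
\begin{equation}\label{round}
W_n=\eps_n\lfloor Y_n/\eps_n\rfloor.
\end{equation}
Conversely, any functions $\eps_n=\eps_n(B_1,\dots,B_n)\in(0,1]$ are the meshes of a scheme with $\varphi_n\equiv1$.
\end{lemma}

\begin{proof}
We have $\psi_n(h)=1+\eps_n(h-\varphi_n(B_n))$. The right side of \eqref{rec} is therefore at least $h$ if and only if $U_n\le1/\psi_n(h)$, which gives \eqref{model}. Also $W_n=\eps_n(B_{n+1}-\varphi_n(B_n))$. This yields the bounds on $W_n$, and it yields \eqref{round} when $\varphi_n(B_n)$ is an integer.

The probabilities in \eqref{model} add up to $1$, so $F(1/\psi_n(\lceil\varphi_n(B_n)\rceil))=1$. If $\omega_F=1$, this forces $\varphi_n(B_n)$ to be an integer. For the converse take $\varphi_n\equiv1$ and $q_n=1/\eps_n-1$.
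\end{proof}

\noindent
We assume \eqref{rec} from now on and set
$$m_n=Z_n-1=\min_{i\le n}W_i,\qquad \mu_n=\min_{i\le n}Y_i,\qquad X_n=\max_{i\le n}\frac1{U_i},$$
$$A_n=\{m_n>0\},\qquad A=\bigcap_nA_n,\qquad p=P(A),$$
with $m_0=\infty$. When $p>0$ we write $P_A=P(\,\cdot\mid A)$. The next lemma is the familiar mixing property, in the sense of R\'enyi \cite{Re}, of i.i.d.\ extremes.

\begin{lemma}\label{mix}
As $n\to\infty$, uniformly in the Borel set $D\subset\mathbb R^2$,
$$P\big(A\cap\{(\mu_n,X_n)\in D\}\big)-p\,P\big((\mu_n,X_n)\in D\big)\to0.$$
\end{lemma}

\begin{proof}
Fix $r<n$. The pair computed from $U_{r+1},\dots,U_n$ alone is independent of $A_r$. By exchangeability it differs from $(\mu_n,X_n)$ with probability at most $2r/n$. The expression above is thus bounded in absolute value by $4r/n+2P(A_r\setminus A)$. Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\noindent
The natural norming constants are $c_n=\inf\{y>0:H(y)\ge1/n\}$ for $n\ge2$, with $c_1=c_2$.

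\begin{lemma}\label{norm}
Let $\omega_F=1$.
\begin{enumerate}
\item[(i)] If $H$ is regularly varying with index $\alpha>0$, then $nH(xc_n)\to x^\alpha$ for all $x>0$.
\item[(ii)] If $H$ is rapidly varying, then $nH(xc_n)$ tends to $0$ for $0<x<1$ and to $\infty$ for $x>1$. Consequently $\mu_n/c_n\to1$ in probability, and $c_{\lceil tn\rceil}/c_n\to1$ for every $t\in(0,1)$. In particular $c_{n+1}/c_n\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $H(0+)=0$, so $0<c_n\downarrow0$. The limits of $nH(xc_n)$ follow from $H(c_n/\lambda)<1/n\le H(\lambda c_n)$, which holds for $n\ge2$ and every $\lambda>1$. In case (ii), the claim on $\mu_n$ follows from $P(\mu_n\ge y)=(1-H(y))^n$. Moreover, for $\lambda>1$ we have $H(\lambda c_n)\ge1/(tn)$ for large $n$, so that $c_n\le c_{\lceil tn\rceil}\le\lambda c_n$.
\end{proof}

\noindent
To construct schemes with a given limit, we shall let the meshes depend on approximations of a random variable whose law under $P_A$ is prescribed. Since $P_A$ itself depends on the meshes, this needs an argument. If $F$ is nondegenerate, fix $\eps_*\in(0,1]$ smaller than half the distance between two points of the support of $Y_1$. Then
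\begin{equation}\label{conc}
\sup_xP(x\le Y_1<x+\eps_*)<1.
\end{equation}

\begin{lemma}\label{label}
Let $F$ be nondegenerate, let $\nu$ be a probability measure on $\mathbb R$ with support $J$, and let $e_n:[0,\infty]\times J\to(0,\eps_*]$ be arbitrary functions. There is a scheme with $B_1=1$, $\varphi_n\equiv1$ and
$$\eps_n=e_n(m_{n-1},\xi_n),$$
where $\xi_n\in J$ is a function of $B_1,\dots,B_n$, that has the following property. If $p>0$, then $\xi_n$ converges $P_A$-almost surely to a variable $\xi$ whose law under $P_A$ is $\nu$.
\end{lemma}

\begin{proof}
Let $g:(0,1)\to J$ be the quantile function of $\nu$, and put $g(0)=g(1)=g(1/2)$. Write $\prec$ for the strict lexicographic order. Once the first $n-1$ meshes are defined, so is the law of $(B_1,\dots,B_n)$, and $m_{n-1}$ is a function of these digits. We can therefore define recursively
$$T_n(h_1,\dots,h_n)=P\big((B_1,\dots,B_n)\prec(h_1,\dots,h_n)\mid A_{n-1}\big),\qquad \xi_n=g\big(T_n(B_1,\dots,B_n)\big),$$
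with $T_n=0$ if $P(A_{n-1})=0$. By Lemma \ref{rep} this defines a scheme.

Suppose $p>0$, and let $\mathbf B=(B_n)_{n\ge1}$. The measures $P(\,\cdot\mid A_{n-1})$ converge to $P_A$ in total variation. For every sequence $\mathbf h$, the events in the definition of $T_n(h_1,\dots,h_n)$ increase to $\{\mathbf B\prec\mathbf h\}$. Hence
$$T_n(h_1,\dots,h_n)\to T(\mathbf h):=P_A(\mathbf B\prec\mathbf h).$$
By \eqref{rec} and \eqref{conc}, the law of $\mathbf B$ has no atoms. The Borel map $\mathbf h\mapsto-\sum_n2^{-(h_1+\dots+h_n)}$ is strictly increasing, so the probability integral transform shows that $T(\mathbf B)$ is uniform on $(0,1)$ under $P_A$. Since $g$ has only countably many discontinuities, $\xi_n\to g(T(\mathbf B))$ almost surely under $P_A$.
\end{proof}

\begin{remark}\label{tune}
When $\omega_F=1$, the value of $P(A)$ can be lowered at will. Take a scheme with $B_1=1$, $\varphi_n\equiv1$ and $P(A)=p'$, and let $0<p\le p'$. With probability $p/p'$ put $B_1=1$ and follow this scheme. Otherwise put $B_1=2$ and use $\eps_n=1$ for all $n$; then $A$ fails almost surely, because $H(1)>0$. The new scheme has $P(A)=p$ and the same conditional law given $A$.
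\end{remark}

\section{Some inequalities for the minima}

In this section $\omega_F=1$. By \eqref{round}, step $i$ produces $W_i=0$ with conditional probability $H(\eps_i)$. A first zero occurs at most once, and this limits how often a coarse mesh can be used on $A$. For integers $k\ge1$ put
$$\rho_k(w)=\min_{1\le l\le k}\frac{H(w/l)}{H(w+w/l)},\qquad w>0.$$

\begin{proposition}\label{ineq}
Every scheme with $\omega_F=1$ has the following properties.
\begin{enumerate}
\item[(i)] $p\le P(A_1)<1$, and $\sum_{i>r}E[I_{A_{i-1}}H(\eps_i)]=P(A_r\setminus A)$ for $r\ge0$.
\item[(ii)] On $A$ we have $\mu_n/2\le m_n\le\mu_n$.
\item[(iii)] For $s,t>0$ and integers $n\ge1$, $r\ge0$,
$$P\big(A\cap\{m_n\le t,\ \mu_n-m_n>s\}\big)\le rH(2t)+\frac{H(2t)}{H(s)}\,P(A_r\setminus A).$$
\item[(iv)] For $k\ge1$,
$$E\Big[I_A\sum_{i\ge1}\rho_k(W_i)\,I_{\{\eps_i\le W_i\le k\eps_i\}}\Big]\le k.$$
\end{enumerate}
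\end{proposition}

\begin{proof}
Since $W_i=0$ if and only if $Y_i<\eps_i$, we have $P(A_{i-1}\setminus A_i)=E[I_{A_{i-1}}H(\eps_i)]$. This is positive for $i=1$, and summation gives (i). On $A$ we have $W_i\ge\eps_i$, so $W_i\le Y_i<W_i+\eps_i\le2W_i$. This gives (ii).

On the event in (iii), let $i\le n$ satisfy $W_i=m_n$. Then $Y_i<2t$ and $\eps_i>Y_i-W_i\ge\mu_n-m_n>s$. As $Y_i$ is independent of $\mathcal F_{i-1}$, the probability of the event is at most
$$H(2t)\sum_{i\ge1}P(A_{i-1}\cap\{\eps_i>s\})\le H(2t)\Big(r+\frac1{H(s)}\sum_{i>r}E[I_{A_{i-1}}H(\eps_i)]\Big),$$
and (i) applies.

Finally, for $1\le l\le k$,
$$\rho_k(l\eps_i)\,P(W_i=l\eps_i\mid\mathcal F_{i-1})\le\frac{H(\eps_i)}{H((l+1)\eps_i)}\,H((l+1)\eps_i)=H(\eps_i).$$
Multiply by $I_{A_{i-1}}$, take expectations and sum over $l$ and $i$. Then (i) gives (iv).
\end{proof}

\begin{remark}\label{reduce}
We shall use two reductions, valid for any $a_n>0$. First, $m_n\le\mu_n\to0$ almost surely and $1-V_n=m_nV_n$. Hence $a_n(V_n-1)$ converges in law if and only if $-a_nm_n$ does, with the same limit. Second, $P(A^c\cap\{m_n\ne0\})=P(A_n\setminus A)\to0$. Hence $a_nm_n\Rightarrow\delta_0$ if $p=0$. If $p>0$, then $a_nm_n$ converges in law under $P$ if and only if it converges under $P_A$ to some law $\nu$, and the limit under $P$ is $(1-p)\delta_0+p\nu$.
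\end{remark}

\section{The asymptotic behaviour of minima and maxima}

When $H$ is regularly varying with positive index, the scheme affects the limit only through $p$.

\begin{theorem}\label{regular}
Let $\omega_F=1$ and let $H$ be regularly varying with index $\alpha>0$. For every scheme, $(m_n-I_A\mu_n)/c_n\to0$ in probability and
$$\lim_{n\to\infty}P(Z_n>1+xc_n)=p\,e^{-x^\alpha},\qquad x\ge0.$$
In particular, $(V_n-1)/c_n\Rightarrow G_{p,\alpha}$ if $p>0$. For each such $F$, every $p\in(0,1)$ occurs for some scheme.
\end{theorem}

\begin{proof}
Apply Proposition \ref{ineq}(iii) with $s=\eta c_n$ and $t=xc_n$, where $\eta,x>0$. By Lemma \ref{norm}(i) and $m_n\le\mu_n$,
$$\limsup_nP\big(A\cap\{\mu_n-m_n>\eta c_n\}\big)\le e^{-x^\alpha}+(2x/\eta)^\alpha P(A_r\setminus A).$$
Let $r\to\infty$ and then $x\to\infty$. Together with $P(A_n\setminus A)\to0$, this proves the first claim. The limit for $x>0$ follows from Lemma \ref{mix}, and for $x=0$ it reads $P(A_n)\to p$.

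To obtain a given $p$, take $B_1=1$, $\varphi_n\equiv1$ and deterministic meshes with $\sum_nH(\eps_n)\le1-p$. Then use Proposition \ref{ineq}(i) and Remark \ref{tune}.
\end{proof}

\begin{remark}\label{engel}
Let $B_n+1$ be the $n$th Engel digit of a uniformly distributed number. Then \cite{ERS} $(B_n)$ is a Markov chain with
$$P(B_1=k)=\frac1{k(k+1)},\qquad P(B_{n+1}=k\mid B_n=h)=\frac h{k(k+1)}\quad(k\ge h).$$
This is the scheme with $F(t)=t$, $\varphi_n(h)=h$ and $q_n=0$. Here $H(y)=y/(1+y)$ and $c_n\sim1/n$, and $A$ is the event that the digits increase strictly. Its probability is classical, and we recompute it. The function $u(h)=h/(h+2)$ satisfies
$$\sum_{k>h}\frac h{k(k+1)}u(k)=u(h).$$
So $I_{A_n}u(B_{n+1})$ is a bounded martingale with limit $I_A$, and $p=Eu(B_1)=1/2$. Theorem \ref{regular} gives
$$\lim_{n\to\infty}P\Big(n\Big(\max_{i\le n}\frac1{R_i}-1\Big)\le x\Big)=\begin{cases}\frac12e^{x},&x<0,\\1,&x\ge0.\end{cases}$$
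All the hypotheses of \cite[Theorem 12]{GH} hold, but the limit is not continuous, so it is not an extreme value distribution.

The Sylvester series has $F(t)=t$, $\varphi_n(h)=h(h+1)$ and $q_n=0$. There $B_n\ge n$, so $1-p\le\sum_n(n^2+n+1)^{-1}<1$, and the limit is again of type (IV).
\end{remark}

\noindent
When $H$ is rapidly varying, the rounding can be seen in the limit. For $k\ge1$ consider the condition
\begin{equation}\tag{$C_k$}
\sum_{r\ge0}\ \inf_{\theta^{r+1}<w\le\theta^r}\rho_k(w)<\infty\qquad\text{for every }\theta\in(0,1).
\end{equation}
Let $\kappa$ be the least $k$ for which $(C_k)$ holds. If there is none, put $\kappa=\infty$ and $\kappa/(\kappa+1)=1$.

\begin{theorem}\label{rapid}
Let $\omega_F=1$ and let $H$ be rapidly varying. As the scheme ranges over all schemes with distribution $F$, the limit laws of $(Z_n-1)/c_n$ are exactly the laws
$$(1-p)\delta_0+p\nu,\qquad 0\le p<1,\quad \nu\text{ a probability measure on }\Big[\frac\kappa{\kappa+1},1\Big].$$
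\end{theorem}

\begin{proof}
The limit $\delta_0$ is obtained with $\eps_n\equiv1$, so we consider only $p>0$.

\medskip\noindent
\textit{Necessity.} By Remark \ref{reduce} we may suppose that $m_n/c_n\Rightarrow\nu$ under $P_A$. By Lemma \ref{norm}(ii) and Proposition \ref{ineq}(ii), $\nu$ is carried by $[1/2,1]$. Let $a$ be the least point of its support. If $a<\kappa/(\kappa+1)$, there is an integer $k$ with $1\le k<\kappa$ and $a<(k+1)/(k+2)$. We show that $(C_k)$ then holds, which is a contradiction.

Fix $\theta\in(0,1)$, and choose $\tau>1$ with $\tau^2<1/\theta$ and $a\tau^2<(k+1)/(k+2)$. Since $c_n\downarrow0$ and $c_{n+1}/c_n\to1$, there are integers $n=n(r)\to\infty$ with $ac_n\sim\theta^{r+1/2}$. The events
$$E_r=A\cap\{a/\tau<m_n/c_n<a\tau,\ \mu_n>c_n/\tau\},\qquad n=n(r),$$
satisfy $\liminf_rP(E_r)\ge p\,\nu((a/\tau,a\tau))>0$. For large $r$, on $E_r$ we have $m_n\in(\theta^{r+1},\theta^r]$. Write $m_n=W_i=l\eps_i$ with $i\le n$ and an integer $l\ge1$. Then
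$$\frac l{l+1}<\frac{W_i}{Y_i}\le\frac{m_n}{\mu_n}<a\tau^2<\frac{k+1}{k+2},$$
so $l\le k$. Different values of $r$ give different indices $i$. By Proposition \ref{ineq}(iv),
$$\sum_rP(E_r)\inf_{\theta^{r+1}<w\le\theta^r}\rho_k(w)<\infty,$$
and $(C_k)$ follows.

\medskip\noindent
\textit{Sufficiency.} Fix $\nu$ and $\gamma\in(0,1/2)$. By Remarks \ref{tune} and \ref{reduce}, it is enough to find a scheme with $B_1=1$, $\varphi_n\equiv1$ and $P(A)\ge1-2\gamma$, for which $m_n/c_n\Rightarrow\nu$ under $P_A$.

Choose $\eta_n\in(0,\eps_*]$ with $\sum_nH(n\eta_n)<\gamma$. By the Borel--Cantelli lemma, almost surely $Y_i\ge i\eta_i$ for all large $i$. For those $i$,
\begin{equation}\label{fine}
\eps_i=\eta_i\quad\Longrightarrow\quad W_i\ge(1-1/i)Y_i.
\end{equation}
Let $i(n)\le n$ be the first index with $W_{i(n)}=m_n$. On $A$ we have $0<m_n\to0$, so $i(n)\to\infty$. If $\kappa=\infty$, take $\eps_n=\eta_n$ for all $n$. Then $P(A)\ge1-\gamma$, and \eqref{fine} gives $m_n/\mu_n\to1$ on $A$. This realizes $\nu=\delta_1$, as required. From now on $k=\kappa<\infty$.

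\medskip\noindent
\textit{Step 1: a set of levels.} Put $\sigma(w)=H(w)/H(w+w/k)$, which tends to $0$ as $w\downarrow0$. We construct a set $S=\{w_1>w_2>\cdots\}\subset(0,\eps_*]$, with $w_j\to0$, such that
\begin{equation}\label{levels}
\frac{w_{j+1}}{w_j}\to1,\qquad \sum_{w\in S}\rho_k(w)<\gamma,\qquad \lim_{y\downarrow0}\sum_{w\in S\cap[y/2,ky]}\sigma(w)=0.
\end{equation}
For each integer $s\ge1$, condition $(C_k)$ with $\theta=2^{-1/s}$ gives a set $S_s$ that has one point in each interval $(\theta^{r+1},\theta^r]$ and on which $\rho_k$ is summable. Choose positive integers $u_1<u_2<\cdots$ so large that $2^{-u_1}\le\eps_*$ and
$$\sum_{w\in S_s,\ w\le2^{-u_s}}\rho_k(w)<\gamma2^{-s},\qquad \sup_{w\le2^{-u_s}}\sigma(w)\le s^{-2}.$$
Let $S=\bigcup_s\big(S_s\cap(2^{-u_{s+1}},2^{-u_s}]\big)$. The first two properties in \eqref{levels} are immediate. For $u_s\le u<u_{s+1}$, the interval $(2^{-u-1},2^{-u}]$ contains $s$ points of $S$, and the sum of $\sigma$ over them is at most $1/s$. This gives the third property.

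\medskip\noindent
\textit{Step 2: the scheme.} For $w\in S$ let $l(w)\le k$ attain the minimum in $\rho_k(w)$. By Lemma \ref{norm}(ii) and a diagonal argument, there are $d_n\ge c_n$ with $d_n/c_n\to1$ and $nH(d_n)\to\infty$. Apply Lemma \ref{label} to $\nu$ with the following rule. The \textit{target} $t_n$ is the least element of $S$ that is at least $\xi_nd_n$. If there is none, which can happen only for $n$ below a deterministic bound, put $t_n=w_1$. The mesh is
$$\eps_n=\begin{cases}t_n/l(t_n)&\text{if }m_{n-1}>t_n\quad(\text{a \textit{coarse} step}),\\ \eta_n&\text{otherwise}\quad(\text{a \textit{fine} step}).\end{cases}$$

Let $N_w$ be the number of coarse steps with target $w$. If $Y_n<w+w/l(w)$ at such a step, then $W_n\le w$, and no later step is coarse with target $w$. So this happens at most once. Since $Y_n$ is independent of $\mathcal F_{n-1}$,
$$E[N_w]\,H\big(w+w/l(w)\big)\le1.$$
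At such a step, $W_n=0$ means $Y_n<w/l(w)$, and $W_n<w$ means $Y_n<w$. It follows that
\begin{align}
P(\text{some coarse step with target $w$ has }W_n=0)&\le\rho_k(w),\label{kill}\\
P(\text{some coarse step with target $w$ has }W_n<w)&\le\sigma(w).\label{over}
\end{align}
By \eqref{levels}, \eqref{kill} and the choice of $\eta_n$, we have $P(A)\ge1-2\gamma>0$. Hence $\xi_n\to\xi$ almost surely under $P_A$, where $\xi$ has law $\nu$. By the first property in \eqref{levels}, also $t_n/c_n\to\xi$.

\medskip\noindent
\textit{Step 3: $m_n/c_n\to\xi$ in $P_A$-probability.} Since $\xi_i\ge k/(k+1)$, for large $i$ we have $t_i+t_i/l(t_i)\ge d_i$. Thus $Y_i<d_i$ implies $m_i\le t_i$, whether step $i$ is coarse or fine. As $\sum_{n/2<i\le n}H(d_i)\to\infty$, with probability tending to $1$ some $i\in(n/2,n]$ has $Y_i<d_i$. In that case Lemma \ref{norm}(ii) gives, on $A$,
$$m_n\le\max_{n/2<i\le n}t_i=(\xi+o(1))c_n.$$

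For the lower bound we work on $A$ and consider the step $i=i(n)\to\infty$. There are three possibilities.
\begin{enumerate}
\item[(a)] The step is fine. Then $m_n\ge(1-1/i)\mu_n$ by \eqref{fine}, and $\mu_n/c_n\to1\ge\xi$ in probability.
\item[(b)] The step is coarse and $W_i\ge t_i$. Then $m_n\ge\xi_id_i\ge\xi_ic_n=(\xi+o(1))c_n$.
\item[(c)] The step is coarse and $W_i<t_i$. If $m_n\ge c_n$ there is nothing to prove. Otherwise $t_i/k\le\eps_i\le W_i<c_n$, while $t_i\ge\xi_id_i\ge c_n/2$. So $t_i\in[c_n/2,kc_n]$. By \eqref{over} and \eqref{levels}, the probability of this tends to $0$.
\end{enumerate}
This completes the proof.
\end{proof}

\begin{remark}\label{kappa}
The distribution function
\begin{equation}\label{F0}
F_0(t)=1-e^{-t/(1-t)},\qquad 0\le t<1,
\end{equation}
is Lipschitz and has $H(y)=e^{-1/y}$. Here $\rho_1(w)=e^{-1/(2w)}$, so $\kappa=1$. Every other value of $\kappa$ occurs as well. Write $s=\log(1/y)$. If $H(y)=\exp(-c\,s\log s)$ for small $y$, with $c>0$, then $\rho_k(y)$ is of exact order $s^{-c\log(k+1)}$, so $\kappa=\lfloor e^{1/c}\rfloor$. If $H(y)=\exp(-s\log\log s)$ for small $y$, then $\rho_k(y)$ is of exact order $(\log s)^{-\log(k+1)}$, so $\kappa=\infty$.
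\end{remark}

\noindent
The maxima $M_n$ are simpler, because the rounding error is at most $1$. For uniform $F$, comparing the digit ratios with an i.i.d.\ sequence up to a bounded error goes back to Galambos \cite{Ga}.

\begin{theorem}\label{max}
Consider any scheme.
\begin{enumerate}
\item[(i)] If $0<a_n\to0$, then $a_n(M_n-b_n)$ converges in law if and only if $a_n(X_n-b_n)$ does, and the limits agree.
\item[(ii)] Let $\beta>0$. There are $s_n>0$ with $P(M_n\le ys_n)\to\exp(-y^{-\beta})$ for all $y>0$ if and only if $F$ is regularly varying at $0$ with index $\beta$.
\item[(iii)] Let $\omega_F=1$, and let $H$ be rapidly varying or regularly varying with positive index. Suppose that $(Z_n-1)/c_n\Rightarrow\Gamma$, which is automatic in the second case, and that $a_n(M_n-b_n)\Rightarrow K$ with $0<a_n\to0$. Then
$$\big((Z_n-1)/c_n,\ a_n(M_n-b_n)\big)\Rightarrow\Gamma\otimes K.$$
\end{enumerate}
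\end{theorem}

\begin{proof}
Lemma \ref{rep} gives $X_n-1<M_n\le X_n$, which proves (i). Since $M_n,X_n\ge1$, a Fr\'echet limit for $M_n/s_n$ or $X_n/s_n$ forces $s_n\to\infty$. So (ii) follows from (i) and the classical criterion, applied to $P(1/U_1>x)=F((1/x)-)$.

In (iii) we may replace $M_n$ by $X_n$. Suppose first that $H$ has index $\alpha$. Let $x>0$, let $y$ be a continuity point of $K$ with $K(y)>0$, and put $v_n=P(1/U_1>b_n+y/a_n)$. Then $nv_n\to-\log K(y)$. For large $n$ the events $\{Y_1<xc_n\}$ and $\{1/U_1>b_n+y/a_n\}$ are disjoint, so
$$P\big(\mu_n\ge xc_n,\ a_n(X_n-b_n)\le y\big)=(1-H(xc_n)-v_n)^n\to e^{-x^\alpha}K(y).$$
Lemma \ref{mix} and the first assertion of Theorem \ref{regular} give the claim.

If $H$ is rapidly varying, Lemma \ref{norm}(ii) provides integers $r_n\to\infty$ with $r_n/n\to0$ and $c_{r_n}/c_n\to1$. The variables $m_{r_n}/c_n\ge m_n/c_n$ both converge in law to $\Gamma$. Their difference therefore tends to $0$ in probability, as one sees by comparing the expectations of their arctangents. With probability at least $1-r_n/n$ we have $X_n=\max_{r_n<i\le n}1/U_i$, and this last variable is independent of $m_{r_n}$.
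\end{proof}

\noindent
For the Engel series, for example, $P(Z_n>1+x/n,\ M_n\le ny)\to\frac12e^{-x-1/y}$ for all $x,y>0$.

\section{The extremal types theorem}

We now drop all assumptions on the variation of $H$.

\begin{theorem}\label{main}
Let $\omega_F=1$, and consider any scheme with distribution $F$. Suppose that, for some $a_n>0$ and $b_n$,
$$a_n\Big(\max_{1\le i\le n}\frac1{R_i}-b_n\Big)\Rightarrow G$$
with $G$ nondegenerate. Then $a_n\to\infty$, the number $p=P(R_n>1\text{ for all }n)$ lies in $(0,1)$, and exactly one of the following holds.
\begin{enumerate}
\item[(i)] $G$ is of type (IV), with this $p$ and some $\alpha>0$, and $H$ is regularly varying with index $\alpha$.
\item[(ii)] $G$ is of type (V), with this $p$, and $H(\lambda y)/H(y)\to\infty$ as $y\downarrow0$ for every $\lambda>2$.
\end{enumerate}
Conversely, if $H$ is regularly varying with index $\alpha>0$ and $p>0$, then $G_{p,\alpha}$ is a limit. Every law of type (IV) occurs for some scheme with $F(t)=1-(1-t)^\alpha$, and every law of type (V) occurs for some scheme with the distribution $F_0$ of \eqref{F0}.
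\end{theorem}

\begin{proof}
The converse statements follow from Theorems \ref{regular} and \ref{rapid} and Remarks \ref{reduce} and \ref{kappa}. The two alternatives exclude each other, since only laws of type (V) have bounded support.

We first remove the centering. Put $x_n=a_n(1-b_n)$. Then $a_n(V_n-b_n)\le x_n$, with equality on $A_1^c$, an event of positive probability. By tightness $(x_n)$ is bounded. Each of its limit points is an atom of $G$ with no mass to its right, so $x_n$ converges to the right endpoint of $G$. After translating $G$ we may take $b_n=1$.

By Remark \ref{reduce} and Proposition \ref{ineq}(i), we have $0<p<1$ and $a_nm_n\Rightarrow\nu$ under $P_A$, where $\nu\ne\delta_0$ is a law on $[0,\infty)$. Moreover $G$ is the image of $(1-p)\delta_0+p\nu$ under $x\mapsto-x$. We also have $H(0+)=0$, since otherwise some $Y_i$ would vanish almost surely and $p$ would be $0$.

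Let $\omega_\nu\in(0,\infty]$ be the right endpoint of $\nu$, and put $\Lambda_n(x)=nH(x/a_n)$ for $x>0$. Proposition \ref{ineq}(ii) and Lemma \ref{mix} give
\begin{equation}\label{sand}
\begin{gathered}
P_A(a_nm_n\ge x)\le P_A(a_n\mu_n\ge x)\le P_A(a_nm_n\ge x/2),\\
P_A(a_n\mu_n\ge x)=\big(1-\Lambda_n(x)/n\big)^n+o(1).
\end{gathered}
\end{equation}
For $x<\omega_\nu$ the first of these probabilities has a positive lower limit. Hence
\begin{equation}\label{bdd}
\sup_n\Lambda_n(x)<\infty,\qquad 0<x<\omega_\nu.
\end{equation}
In particular $H(x/a_n)\to0$, and so $a_n\to\infty$. We distinguish two cases.

\medskip\noindent
\textit{Case 1: $\liminf_n\Lambda_n(x')>0$ for some $x'\in(0,\omega_\nu)$.} We show that $a_n$ grows at least like a power of $n$, and deduce that the rounding is negligible.

Choose $\theta>1$ with $\theta x'<\omega_\nu$. By \eqref{bdd} there are integers $L\ge2$ and $n_0$ such that $\Lambda_N(\theta x')<L\Lambda_n(x')$ for all $n,N\ge n_0$. If also $N\ge Ln$, this gives $H(\theta x'/a_N)<H(x'/a_n)$, and hence $a_N>\theta a_n$. By iteration,
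$$a_N\ge\theta^ja_n\qquad\text{whenever }j\ge1,\ n\ge n_0,\ N\ge L^jn.$$
Given $x>0$, choose $j\ge1$ with $\theta^{-j}x'\le x\le\theta^jx'$, and put $n^+=L^jn$ and $n^-=\lfloor n/L^j\rfloor$. For large $n$ we then have $x'/a_{n^+}\le x/a_n\le x'/a_{n^-}$, so that
$$\frac n{n^+}\Lambda_{n^+}(x')\le\Lambda_n(x)\le\frac n{n^-}\Lambda_{n^-}(x').$$
Therefore
\begin{equation}\label{two}
0<\liminf_n\Lambda_n(x)\le\limsup_n\Lambda_n(x)<\infty\qquad\text{for every }x>0.
\end{equation}
For $x,\eta>0$ and $r\ge0$, Proposition \ref{ineq}(iii) gives
$$P\big(A\cap\{a_nm_n\le x,\ a_n(\mu_n-m_n)>\eta\}\big)\le\frac rn\Lambda_n(2x)+\frac{\Lambda_n(2x)}{\Lambda_n(\eta)}P(A_r\setminus A).$$
Let $n\to\infty$ and then $r\to\infty$. By \eqref{two} the left side tends to $0$. Since $(a_nm_n)$ is tight, $a_n(\mu_n-m_n)\to0$ in $P_A$-probability. Thus $a_n\mu_n\Rightarrow\nu$ under $P_A$ and, by Lemma \ref{mix}, also under $P$.

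By \eqref{two}, $0<\nu([x,\infty))<1$ at every continuity point $x>0$. So $\nu$ is nondegenerate and has left endpoint $0$. Now $-\mu_n$ is the maximum of the i.i.d.\ variables $-Y_i$, and among the classical types only (III) has a finite right endpoint. Hence $\nu([x,\infty))=\exp(-cx^\alpha)$ for some $c,\alpha>0$. By the classical criterion, $P(-Y_1>-y)=H(y)$ is regularly varying with index $\alpha$. This is alternative (i).

\medskip\noindent
\textit{Case 2: $\liminf_n\Lambda_n(x)=0$ for all $x\in(0,\omega_\nu)$.} For each such $x$, \eqref{sand} gives
$$\nu([x/2,\infty))\ge\limsup_nP_A(a_nm_n\ge x/2)=1.$$
So $\omega_\nu<\infty$ and $\nu$ is carried by $[\omega_\nu/2,\omega_\nu]$. Thus $G$ is of type (V).

Let $\lambda>2$, and choose $x<\omega_\nu$ with $\lambda x>2\omega_\nu$. Then $P_A(a_nm_n\ge\lambda x/2)\to0$, so $\Lambda_n(\lambda x)\to\infty$ by \eqref{sand}. Put $C=\sup_n\Lambda_n(x)\in(0,\infty)$. For $y>0$ let $n=\lfloor C/H(y)\rfloor+1$, which tends to $\infty$ as $y\downarrow0$. We have $H(x/a_n)\le C/n<H(y)$, so $y>x/a_n$. We also have $nH(y)\le C+1$. Consequently
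$$\frac{H(\lambda y)}{H(y)}\ge\frac{\Lambda_n(\lambda x)}{C+1}\to\infty.$$
This is alternative (ii).
\end{proof}

\begin{remark}
If $F$ is Lipschitz, then $H(y)=O(y)$, which excludes $\alpha<1$. The functions $F_0$ and $1-(1-t)^\alpha$, $\alpha\ge1$, are Lipschitz. So under the hypotheses of \cite[Theorem 12]{GH}, together with $\omega_F=1$, the limits are exactly those of type (IV) with $\alpha\ge1$ and those of type (V).
\end{remark}

\noindent
It remains to consider $\omega_F<1$. Here the value $R_n=1$ can be avoided altogether, and there is no restriction on the limit.

\begin{theorem}\label{all}
Let $F$ be nondegenerate with $\omega_F<1$, and let $G$ be any distribution on $\mathbb R$. There are a scheme with distribution $F$ and constants $a_n\to\infty$ and $b_n$ such that $a_n(V_n-b_n)$ converges almost surely to a variable with law $G$.
\end{theorem}

\begin{proof}
Put $y_0=1/\omega_F-1>0$. Then $Y_n\ge y_0$ almost surely, and $H(y)>0$ for $y>y_0$. Choose an integer $k$ with $y_0/k\le\eps_*$ and a number $z$ with $ky_0/(k+1)<z<y_0$. Put $D=(y_0-z)/2$. Apply Lemma \ref{label} to the image $\nu$ of $G$ under $x\mapsto-x$, with the rule
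$$\eps_n=\frac{t_n}k,\qquad t_n=z+D\Big(\frac1{\sqrt n}+\frac{\xi_n'}n\Big),$$
where $\xi_n'$ is the point of $[-\sqrt n/2,\sqrt n/2]$ nearest to $\xi_n$. Then $z<t_n<y_0$. By \eqref{round}, $W_n\ge t_n$, with equality whenever $Y_n<(k+1)z/k$. In particular $p=1$, so $\xi_n'\to\xi$ almost surely, where $\xi$ has law $\nu$. We claim that almost surely
\begin{equation}\label{exp}
m_n=z+\frac D{\sqrt n}+\frac{D\xi}n+o\Big(\frac1n\Big).
\end{equation}

Since $H((k+1)z/k)>0$, the Borel--Cantelli lemma shows that almost surely, for all large $n$, some $i\in(n-n^{1/4},n]$ has $W_i=t_i$. For such $i$ we have $i^{-1/2}-n^{-1/2}=o(1/n)$ and $\xi_i'/i=\xi/n+o(1/n)$. This gives the upper bound in \eqref{exp}.

For the lower bound, fix $\eta>0$ and put $f(i)=z+D(i^{-1/2}+(\xi-\eta)/i)$. There is a random $i_0\ge2$ such that, for $i\ge i_0$, $f$ is decreasing and $t_i\ge f(i)$. Also $f(n)\to z<\min_{i<i_0}t_i$. Hence $m_n\ge f(n)$ for large $n$, and \eqref{exp} follows.

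Finally, take $a_n=n(1+z)^2/D$ and $b_n=(1+z+D/\sqrt n)^{-1}$. Since $V_n=1/(1+m_n)$, \eqref{exp} gives $a_n(V_n-b_n)\to-\xi$.
\end{proof}

\section{Discussion}

The proof of \cite[Theorem 12]{GH} applies a block factorization, \cite[Proposition 11]{GH}, at the levels $u_n=b_n+x/a_n$. That proposition assumes $u_n\to0$, whereas for $\omega_F=1$ the relevant levels tend to $1$. At these levels the factorization fails. For the Engel series, with $u_n=1+x/n$ and $x<0$, Remark \ref{engel} gives
$$P(V_n\le u_n)\to\tfrac12e^{x},\qquad P(V_{\lfloor n/k\rfloor}\le u_n)^k\to2^{-k}e^{x}.$$
The atom is created by the first few digits, so it should be counted once rather than once in each block.

\medskip\noindent
Theorem \ref{max}(ii) extends the Fr\'echet limit of \cite[Corollary 4]{GH} to all indices, removes the Lipschitz condition and supplies the converse. The independence results \cite[Corollaries 6 and 7]{GH} concern levels that $Z_n$ exceeds with probability tending to $0$. Theorem \ref{max}(iii) gives independence on the scale at which $Z_n$ has a nondegenerate limit.

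\begin{remark}
The schemes constructed in Theorems \ref{rapid} and \ref{all} use the freedom, present in the model of \cite{GH}, to let $q_n$ depend on all the digits $B_1,\dots,B_n$ and to choose the law of $B_1$. Theorem \ref{main} determines the set of all limit laws for $\omega_F=1$, but it does not say which laws of type (V) are attainable for each individual $F$. Theorem \ref{rapid} answers this when $H$ is rapidly varying and the normalization is $c_n$. We leave the other cases of this finer question open.
\end{remark}

\end{document}
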